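# HOW OFTEN CAN A NONMONOTONE LINE SEARCH ACCEPT THE BARZILAI AND BORWEIN STEP?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raydan's global Barzilai and Borwein method was designed to leave the Barzilai and Borwein step unchanged in as many iterations as it can. We determine the order of the acceptance frequency that can be guaranteed on strongly convex functions with Lipschitz gradient and condition number $\kappa$. The strategies considered are deterministic and evaluate one gradient per iteration. They may shorten the step, subject to a standard safeguard against very short steps, and they enforce the Grippo–Lampariello–Lucidi condition with a fixed memory. For every such strategy and all large $\kappa$, we construct a function of at most $\log\kappa$ variables on which only a fraction $O(1/\log\kappa)$ of the steps of an infinite run are accepted. This order is optimal: for a sufficient decrease parameter below $1/16$, a new line search guarantees the fraction $1/(1+4.5\log\kappa)$. The original implementation has no such guarantee. For every memory, it rejects every step on a strongly convex piecewise quadratic in two variables, from an open set of starting points.

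**Key words.** Barzilai and Borwein method, nonmonotone line search, worst-case analysis, smooth convex interpolation

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction.

We study the number of line searches needed to globalize the Barzilai and Borwein (BB) method [1] for the problem

$$\min_{x\in R^n} f(x). \tag{1}$$

Throughout, $f$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu$. Logarithms are natural. With $g_k=\nabla f(x_k)$, the iteration is

$$x_{k+1}=x_k-\lambda_kg_k . \tag{2}$$

The BB steplength is $b_k=1/\alpha_k$, where $\alpha_0>0$ is given and

$$\alpha_{k+1}=\frac{(x_{k+1}-x_k)^t(g_{k+1}-g_k)}{\|x_{k+1}-x_k\|^2}. \tag{3}$$

The choice $\lambda_k=b_k$ converges on strictly convex quadratics [10], but it can cycle on other strongly convex functions [2]. Raydan's global Barzilai and Borwein (GBB) algorithm [11] therefore backtracks from $b_k$ until the condition of Grippo, Lampariello, and Lucidi [7] holds:

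$$f(x_k-\lambda_kg_k)\le\max_{0\le j\le\min(k,M)}f(x_{k-j})-\gamma\lambda_k\|g_k\|^2 . \tag{4}$$

Frequent acceptance of $b_k$ was the stated purpose of this design. In the experiments of [11], every problem needed a line search in fewer than a quarter of the iterations, and none was needed near the solution.

Later work relaxed the acceptance test further; see Dai and Zhang [5] and Grippo and Sciandrone [8]. The available explanations of frequent acceptance are local. Dai and Liao [4] proved R-linear convergence on quadratics. They inferred that, for a sufficiently large memory, the step is accepted near a nondegenerate minimizer of a smooth function. Burdakov, Dai, and Huang [2] showed that a sufficiently small cap on the displacement acts only finitely often, under strong convexity and a Lipschitz condition on the Hessian. Yang and Yuan [13] obtained the sharp local rate when the gradient is strictly differentiable at the solution. All these arguments compare $f$ with a single quadratic. We know of no earlier bound on the acceptance frequency that a line search can guarantee over $\mathcal F_{\mu,L}$.

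We show that, for fixed memory and within the class of safeguarded strategies defined below, the best possible guarantee has order $1/\log\kappa$. Hence no fixed memory and no backtracking rule of this class ensures a constant acceptance frequency. Moreover, a fixed positive memory gives the same order as the monotone choice $M=0$.

Section 2 defines the strategies, shows that GBB can reject every step, and presents a line search with frequency at least $1/(1+4.5\log\kappa)$. Section 3 proves the main result, that this order cannot be improved. Section 4 discusses its scope.

## 2. Globalization strategies.

Define

$$\psi_k(\lambda)=1-\frac{g_k^t\nabla f(x_k-\lambda g_k)}{\|g_k\|^2}.$$

This function is increasing, $\mu\lambda\le\psi_k(\lambda)\le L\lambda$ for $\lambda\ge0$, and $\alpha_{k+1}=\psi_k(\lambda_k)/\lambda_k$. In particular, $1/L\le b_k\le1/\mu$ for $k\ge1$. We call $[x_k,x_k-b_kg_k]$ the $k$th *trial segment*.

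**DEFINITION.** Let $M\ge0$ be an integer, $0<\gamma<1$, and $0<\sigma\le1/2$. A *safeguarded strategy* is a deterministic rule that selects $\lambda_k\in(0,b_k]$ from the initial data, the gradients $g_0,\dots,g_k$, and the values of $f$ on the trial segments $0,\dots,k$. The step must satisfy (4) and

$$\lambda_k\ge\sigma b_k\quad\text{or}\quad\psi_k(\lambda_k/\sigma)\ge\sigma. \tag{5}$$

The run stops if $g_k=0$. Iteration $k$ is a *BB iteration* if $\lambda_k=b_k$, and $A_K$ is the number of BB iterations among $k=1,\dots,K$.

*Remarks.* (1) The strategy may know $\mu$ and $L$, and its function evaluations on the trial segments are unlimited. It may also decline a step that satisfies (4).

(2) Backtracking with reduction factors at least $\sigma_1$ satisfies (5) with $\sigma=\min(\sigma_1,1-\gamma,1/2)$, because a step $\lambda$ that violates (4) has $\psi_k(\lambda)>1-\gamma$. Goldstein, Wolfe, and exact steps also satisfy (5) for a suitable $\sigma$.

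(3) The GBB algorithm resets $\alpha_k$ when it leaves an interval $(\epsilon,1/\epsilon)$. If this interval contains $\alpha_0$ and $[\mu,L]$, the reset never occurs, and GBB is a safeguarded strategy.

The implementation in [11] uses $\alpha_0=1$, $\gamma=10^{-4}$, and $\epsilon=10^{-10}$. Its reduction factor comes from quadratic interpolation and is confined to $[0.1,0.5]$, which we take to mean clipping to that interval.

**THEOREM 2.1.** *Let $M\ge0$ and*

$$f(p,q)=\tfrac5{11}(p^2+21q^2)+200\,(1.25)^M\left[(4q-p)_+^2+(-4q-p)_+^2\right].$$

*There is a nonempty open cone of starting points from which this implementation of GBB runs forever and performs a line search at every iteration.*

*Proof.* In the cone $4|q|<p$, the function is quadratic. Let $\omega=(21q/p)^2$. A step $\lambda=1/(10\alpha)$ that stays in this cone gives

$$\omega^+=\omega\left(\frac{21-11\alpha}{11\alpha-1}\right)^2,\qquad\alpha^+=\frac{10}{11}\cdot\frac{1+21\omega}{1+\omega}.$$

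This map fixes $(\omega,\alpha)=(1/199,1)$. Its Jacobian there has characteristic polynomial $z^2-z+0.398$, so the fixed point is asymptotically stable.

Consider a point $x=(1,q)$ in this state. Then $b=1$, $f(x)<0.46$, and $\|g\|^2<0.84$. The trial point is $(1/11,\pm\sqrt{199}/231)$, where $4|q|-p>0.15$. Therefore

$$f(x-bg)>4.5\,(1.25)^M>\max\{(1.25)^Mf(x),\ f(x)+4b\|g\|^2\}.$$

The comparison with $f(x)+4b\|g\|^2$ puts the minimizer of the interpolating parabola below $b/10$, so the reduction factor is $0.1$. The resulting point $\frac{10}{11}(1,-q)$ lies in the cone. Its value $\frac{100}{121}f(x)$ lies strictly between $0.8f(x)$ and $f(x)-\gamma b\|g\|^2/10$.

By homogeneity and continuity, these comparisons between function values persist whenever $p>0$ and $(\omega,\alpha)$ is near the fixed point. Start with $p_0>0$ and $\omega_0$ close enough to $1/199$. By induction, the maximum in (4) is at most $(1.25)^Mf(x_k)$, the step $b_k$ is rejected, the step $b_k/10$ is accepted, and the state stays near the fixed point. □

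In this example backtracking never reduces the next BB step, so the same failure recurs. We now choose the replacement step so that it forces such a reduction. Let

$$D_k(\lambda)=\frac{f(x_k)-f(x_k-\lambda g_k)}{\|g_k\|^2}.$$

**MODIFIED GBB ALGORITHM.**

Given $x_0$, $\alpha_0>0$, an integer $M\ge0$, and $\gamma\in(0,1/16)$. Set $k=0$.

**Step 1:** Stop if $g_k=0$.

**Step 2:** If $b_k$ satisfies (4), set $\lambda_k=b_k$ and go to Step 5.

**Step 3:** Find by bisection $r\in(0,b_k)$ with $\gamma r\le D_k(r)\le r/16$.

**Step 4:** If $D_k(r/2)\le3r/16$, set $\lambda_k=r/2$. Otherwise set $\lambda_k=r$.

**Step 5:** Apply (2) and (3), increase $k$ by one, and go to Step 1.

Step 3 is a search of Goldstein type [6]. It terminates because $D_k(\lambda)/\lambda$ decreases continuously on $(0,b_k]$ from $1$ to a value below $\gamma$. Steps 3 and 4 use function values only.

**THEOREM 2.2.** *On $\mathcal F_{\mu,L}$, the modified GBB algorithm is a safeguarded strategy for every $\sigma\le1/2$. It stops at the minimizer or converges to it R-linearly. After iteration $0$, it never performs more than $4.5\log\kappa$ consecutive line searches. Hence, whenever iteration $K$ is performed,*

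$$A_K\ge\left\lfloor\frac K{1+4.5\log\kappa}\right\rfloor .$$

*Proof.* The function $D_k$ is concave, with $D_k(0)=0$ and $D_k'=1-\psi_k$. Both candidates in Step 4 therefore satisfy $D_k(\lambda)\ge\gamma\lambda$, and so (4). In the first case of Step 4,

$$1-\psi_k(r/2)\le 2D_k(r/2)/r\le3/8 .$$

In the second case,

$$1-\psi_k(r)\le2\,[D_k(r)-D_k(r/2)]/r\le-1/4 .$$

In both cases $\psi_k(\lambda_k)\ge5/8$, which gives (5), and $b_{k+1}\le\frac45r<\frac45b_k$.

A rejected step satisfies $b_k>2(1-\gamma)/L>15/(8L)$. If $m$ consecutive steps are rejected, starting at some $k\ge1$, then $15/(8L)<(4/5)^{m-1}/\mu$. Thus $(5/4)^m<\kappa$, and $m\le4.5\log\kappa$.

Convergence follows by a standard argument; compare [3]. Let $f_*=\min f$. For $k\ge1$ we have $5/(8L)\le\lambda_k\le1/\mu$ and $f(x_{k+1})-f_*\le(1+\kappa)\|g_k\|^2/(2\mu)$. So (4) gives, for some $c_0>0$ independent of $k$,

$$(1+c_0)\,(f(x_{k+1})-f_*)\le\max_{0\le j\le\min(k,M)}(f(x_{k-j})-f_*).\qquad\square$$

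## 3. Worst-case results.

**THEOREM 3.1.** *There is an absolute constant $c$ with the following property. Take any safeguarded strategy with parameters $M,\gamma,\sigma$, and put $Q=2^M/(\gamma\sigma)$. Let $\alpha_0>0$, and let $0<\mu<L$ satisfy $\kappa\ge Q^c$. Then there are $n\le\log\kappa$, a function $f\in\mathcal F_{\mu,L}$ on $R^n$, and a starting point such that the run is infinite and*

$$A_K\le(2M+8)\left(1+c\,K\,\frac{\log Q}{\log\kappa}\right)\qquad\text{for all }K.$$

We reveal one new coordinate at a time, as in the resisting oracles of Nemirovsky and Yudin [9]. On each search line the function is almost a parabola, interrupted by a steep wall before the trial point. If the strategy stops before the wall, we turn the gradient slightly and put a new wall on the new line. If it stops on the wall, it has observed a larger curvature, and we make the next line more curved still.

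This continues for $N$ iterations, where $N$ is proportional to $\log\kappa$. We then let the run reach the minimizer and start again on a much smaller scale. The main work is to show that the prescribed data come from one strongly convex function.

Fix $N\ge2$ and set

$$\tau=\sigma^2/6,\qquad\theta=\tau^3/16,\qquad\xi=(M+1)/2,\qquad T=16^M/\gamma,\qquad\eta=R^{-3}.$$

Here $R$ is a power of $Q$ with a sufficiently large absolute exponent. The letter $C$ denotes positive constants that are bounded by an absolute power of $Q$ and are independent of $R$ and $N$. We write $X\gtrsim Y$, or $Y\lesssim X$, if $X\ge R^{-c'N}Y$ for an absolute constant $c'$. All estimates are uniform in the numbers $t_j$ introduced below.

*The profiles.* Define

$$V(t)=\begin{cases}0,&t\le2/3,\\6(t-2/3)^2,&2/3\le t\le3/4,\\t-17/24,&t\ge3/4,\end{cases}\qquad
U(t)=\begin{cases}e^{-t},&t\le0,\\1-t+\eta t^2+24\cdot4^MV(t),&t\ge0.\end{cases}$$

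Put $\Phi=U^2/2$. Let $\beta(t)=(U(t)-tU'(t))_+$ for $t\ge0$, and $\beta(t)=1$ for $t<0$. Direct computation gives the following facts, with second derivatives understood piecewise.

(a) On $[0,2R]$, $U(t)\ge\max(1/4,\,1-t,\,t/3)$ and $0\le\beta(t)\le1-\eta t^2$. For $t\ge3/4$, $U(t)>4^M$ and $\beta(t)=0$.

(b) On $[-\xi,2R]$, $U''\ge2\eta$, $|U'|\le C$, $1/2\le\Phi''\le C$, and $U\beta$ is $C$-Lipschitz.

(c) On $[0,2/3]$, $U(t)\le1-t/2$, $\Phi''\le1+2\eta$, $\beta(t)=1-\eta t^2$, and $0\le U'+\beta\le\eta$.

For $j<N$ let $U_j=U$ and $\beta_j=\beta$. With $\delta\in(0,1)$ to be fixed shortly, the last profile is

$$U_N(t)=(1-t)_++\delta(t-1)_++V(t-T),\qquad\beta_N(t)=\begin{cases}1,&t\le1,\\-\delta,&t>1,\end{cases}$$

where we set $U_N'(1)=-1$. The function $U_N^2/2$ is $C^1$, with second derivative in $[\delta^2,C]$. For all $j$ and $0\le t\le2R$,

$$U_j(t)\ge1-t,\qquad t\le C(1+U_j(t)),\qquad U_j(t)-tU_j'(t)\le\beta_j(t). \tag{6}$$

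*The segments.* Let $e_0,\dots,e_N$ be an orthonormal basis of $R^{N+1}$. Let $H_j$ be the span of $e_0,\dots,e_j$, and $P_j$ the orthogonal projection onto $H_j$. Take arbitrary numbers

$$t_0\in[0,1/2],\qquad t_1,\dots,t_{N-1}\in[2\tau,3/4]. \tag{7}$$

Call $t_j$ *short* if $t_j\le2/3$, and *long* otherwise.

We define points $p_j$, numbers $u_j>0$, and vectors $q_j=v_j+w_je_j$, with $a_j=\|q_j\|^2$. Start with $p_0=-\xi e_0$, $v_0=0$, and $u_0=w_0=e^{-\xi}$. Given the objects with index $j$, put

$$z_j(t)=p_j-t\,\frac{u_j}{a_j}q_j,\qquad q_j(t)=\beta_j(t)q_j-\bigl(U_j'(t)+\beta_j(t)\bigr)\frac{a_j}{w_j}e_j .$$

Then $q_j(0)=q_j$ and $q_j(t)^tz_j'=u_jU_j'(t)$. For $j<N$ put

$$p_{j+1}=z_j(t_j),\qquad u_{j+1}=u_jU(t_j),\qquad v_{j+1}=q_j(t_j),$$

and choose $w_{j+1}>0$ so that

$$a_{j+1}=\begin{cases}(1+\theta)a_j&\text{if }t_j\text{ is short},\\Ra_j&\text{if }t_j\text{ is long}.\end{cases}$$

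This is possible, and $w_j^2\ge\theta a_j/4$ for all $j$. Indeed, if this bound holds for $j$, then (b) and (c) give

$$\|v_{j+1}\|\le C\sqrt{a_j},\qquad\text{and}\qquad\|v_{j+1}-\beta(t_j)q_j\|\le C\eta\sqrt{a_j}\ \text{ if }t_j\text{ is short}. \tag{8}$$

So $\|v_{j+1}\|^2$ is at most $(1+\theta/2)a_j$ in the short case and at most $Ra_j/2$ in the long case. The bound for $j+1$ follows.

Let $S_0=z_0([-\xi,2R])$ and $S_j=z_j([0,2R])$ for $j\ge1$. Each $S_j$ lies in $H_j$, and for $j\ge1$ it meets $H_{j-1}$ only at $p_j$. Thus $\Gamma=\bigcup_jS_j$ is a tree.

*The values and gradients.* On $\Gamma$ define

$$u(z_j(t))=u_jU_j(t),\qquad F=u^2/2,\qquad G_j^0(t)=u_jU_j(t)q_j(t).$$

For $j<N$, let $G_j^1(t)$ be the unique vector in $G_j^0(t)+\operatorname{span}\{e_{j+1}\}$ such that

$$q_{j+1}^tG_j^1(t)=u_{j+1}a_{j+1}. \tag{9}$$

Then $G_j^1(t_j)=u_{j+1}q_{j+1}$. By (b) and the bounds on $w_j$ and $w_{j+1}$, both $G_j^0$ and $G_j^1$ are Lipschitz in $t$ with constant $Cu_j\sqrt{a_j}$. The same holds for $G_N^0$, since $U_N(1)=0$.

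Let $\bar t_j=\min(t_j,2\tau)$. Let $\chi_j$ equal $0$ for $t\le\bar t_j-2\tau$, equal $1$ for $t\ge\bar t_j-\tau$, and be linear in between. Define

$$G(z_j(t))=(1-\chi_j(t))G_j^0(t)+\chi_j(t)G_j^1(t)\quad(j<N),\qquad G(z_N(t))=G_N^0(t).$$

At each junction $p_j$, $j\ge1$, both definitions give $G(p_j)=u_jq_j$. Along each segment, the tangential component of $G$ is the derivative of $F$.

All $u_j$, $a_j$, and their reciprocals are $\lesssim1$. So are the length of $\Gamma$ and the Lipschitz constant of $G$ along $\Gamma$. Also, $u\gtrsim1$ on $S_0\cup\dots\cup S_{N-1}$. These bounds do not involve $\delta$. We can therefore fix $\delta\gtrsim1$, independently of the $t_j$, so that

$$\delta\,|u_N+q_N^t(y-p_N)|\le u(y)/2\qquad\text{for }y\in S_0\cup\dots\cup S_{N-1}. \tag{10}$$

The first lemma says that, seen from $H_j$, all later segments stay close to the line through $S_j$.

**LEMMA 3.2.** *Let $j<i$ and $y\in S_i$. There is $s_j\ge t_j$ such that*

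$$\|P_jy-z_j(s_j)\|\le\frac CR\cdot\frac{u_j+u(y)}{\sqrt{a_j}}, \tag{11}$$

$$u_j(1-s_j)_+\le\max\{u(y),u_j/3\}+\tau^2u_j/8 . \tag{12}$$

*Proof.* Write $y=z_i(s)$. Since $P_{k-1}v_{k+1}=\beta(t_k)v_k$, downward induction gives $P_ky=p_{k+1}-\rho_kv_{k+1}$ for $k<i$, where

$$\rho_{i-1}=su_i/a_i,\qquad\rho_{k-1}=t_ku_k/a_k+\beta(t_k)\rho_k . \tag{13}$$

The $a_k$ increase. For $1\le k<N$ we also have $u_{k+1}/a_{k+1}\le(1-\tau)u_k/a_k$. This follows from (c) in the short case and from $U(t_k)\le C$ in the long case. Summing (13) and using (6), we obtain

$$0\le\rho_j\le C\,(u_j+u(y))/a_{j+1}.$$

For $k<i$, set $s_k=t_k$ if $t_k$ is long, and $s_k=t_k+\beta(t_k)a_k\rho_k/u_k$ if it is short. The left side of (11) is then $\rho_j\|v_{j+1}\|$ or $\rho_j\|v_{j+1}-\beta(t_j)q_j\|$, respectively. So (11) follows from (8).

Set $s_i=s$ and $r_k=u_k(1-s_k)_+$. Then $r_i\le u(y)$ by (6), and $r_k\le u_k/3$ if $k<i$ and $t_k$ is long. By (13), $a_{k+1}\rho_k\ge u_{k+1}s_{k+1}$ for every $k<i$. Hence, if $t_k$ is short,

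$$u_k(1-s_k)\le u_{k+1}\left(1-\frac{\beta(t_k)}{1+\theta}\,s_{k+1}\right).$$

Since $1-2\theta\le\beta(t_k)/(1+\theta)\le1$, this gives $r_k\le r_{k+1}+2\theta u_{k+1}$.

Apply this inequality from $k=j$ until the first long index, or the index $i$, is reached. Along these indices $u_{j+1}\le u_j$, and each further $u_k$ is at most $1-\tau$ times the preceding one. The added terms total at most $2\theta u_j/\tau=\tau^2u_j/8$, which proves (12). □

**LEMMA 3.3.** *There is $\Lambda$, with $2\le\Lambda\lesssim1$, such that for every choice (7) the function $F$ extends to a member of $\mathcal F_{1/\Lambda,\Lambda}$ on $R^{N+1}$ whose gradient on $\Gamma$ is $G$.*

*Proof.* Put $B(y,z)=F(y)-F(z)-G(z)^t(y-z)$. Taylor, Hendrickx, and Glineur [12, Theorem 4] proved that finitely many values and gradients are interpolated by a member of $\mathcal F_{\mu,L}$ if and only if all ordered pairs satisfy

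$$B(y,z)\ge\frac{L^{-1}\|\Delta G\|^2+\mu\|\Delta x\|^2-2(\mu/L)\Delta G^t\Delta x}{2(1-\mu/L)}.$$

Here $\Delta x=y-z$ and $\Delta G=G(y)-G(z)$. Sufficiency extends to our continuous data on $\Gamma$: take increasing finite subsets with dense union and apply the Arzelà–Ascoli theorem.

For $\mu=1/\Lambda$ and $L=\Lambda$, the right side is at most $(\|\Delta G\|^2+\|\Delta x\|^2)/(2\Lambda-2)$. It therefore suffices to prove

$$B(y,z)\gtrsim d(y,z)^2, \tag{14}$$

where $d$ is the distance along $\Gamma$. Note that $B(y,z)\gtrsim1$ implies (14). Write $y=z_i(s)$ and $z=z_j(t)$. For $i=j$, (14) follows from the strong convexity of $U_j^2/2$.

*Case $i<j$.* For $k\ge i$ define

$$E_k(t')=1-\frac{u_kU_k(t')+q_k(t')^t(y-z_k(t'))}{u(y)} .$$

Since $y-z\in H_j$,

$$B(y,z)=\tfrac12(u(y)-u(z))^2+u(y)u(z)E_j(t). \tag{15}$$

In particular, $B(y,z)\ge\frac12\min\{1,E_j(t)\}\,u(y)^2$ whenever $E_j(t)\ge0$.

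We have $E_{k+1}(0)=E_k(t_k)$. Since $U''\ge2\eta$, this gives $E_{i+1}(0)\gtrsim(s-t_i)^2$. For $k>i$, the vector $y-p_k$ is orthogonal to $e_k$, so the last inequality of (6) yields

$$E_k(t')\ge1-\beta_k(t')+\beta_k(t')E_k(0).$$

For $k=N$ and $t'>1$, the right side is at least $1/2$ by (10). In all other cases $0\le\beta_k(t')\le1$. By induction on $k>i$,

$$E_k(t')\ge\min\{E_k(0),1/2\}\ge0,\qquad\text{and}\qquad E_k(t')\ge\eta t'^2\ \text{ if }k<N .$$

If $j\ge i+2$, then $E_j(0)\ge4\eta\tau^2$, and so $B(y,z)\gtrsim1$.

If $j=i+1$, then $B(y,z)\gtrsim(s-t_i)^2$, and it remains to show that $B(y,z)\gtrsim t^2$. The bounds on $E_j(t)$ give this unless $j=N$ and $t\le1$. In that case (15) gives

$$u_Nt=u_N-u(z)\le|u_N-u(y)|+\sqrt{2B(y,z)}\lesssim|s-t_i|+\sqrt{B(y,z)}\lesssim\sqrt{B(y,z)} .$$

*Case $i>j$.* Let $B^0$ and $B^1$ denote $B(y,z)$ with $G(z)$ replaced by $G_j^0(t)$ and $G_j^1(t)$, respectively. Then $B(y,z)=(1-\chi_j(t))B^0+\chi_j(t)B^1$. We first show that

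$$B^0\ge\frac{\tau^2}{100}\,(u_j+u(y))^2\qquad\text{for }t\le\bar t_j-\tau . \tag{16}$$

Put $\nu=u(y)/u_j$ and $\ell(t)=\Phi(t)+\Phi'(t)(s_j-t)$. For these $t$ we have $\|G_j^0(t)\|\le Cu_j\sqrt{a_j}$, so (11) gives

$$B^0/u_j^2\ge\nu^2/2-\ell(t)-C(1+\nu)/R .$$

Since $\ell'(t)=\Phi''(t)(s_j-t)$ and $s_j\ge\bar t_j$, we have $\ell(t)\le\ell(\bar t_j)-\tau^2/4$. Let $r=1-\bar t_j\ge11/12$ and $m=(1-s_j)_+\le1$. The formula for $U$ gives

$$\ell(\bar t_j)\le rm-r^2/2+C\eta .$$

If $\nu<1/3$, then $m<0.34$ by (12), and $rm-r^2/2<0$. If $\nu\ge1/3$, then $m\le\nu+\tau^2/8$, and

$$rm-r^2/2\le m^2/2\le\nu^2/2+\tau^2/8.$$

In both cases $\nu^2/2-\ell(t)\ge\tau^2/9$. We also have $\ell(t)\le1/2$. Using the first bound for $\nu\le2$ and the second for $\nu\ge2$, we get $\nu^2/2-\ell(t)\ge\tau^2(1+\nu)^2/81$. For large $R$, this proves (16).

It remains to bound $B^1$. Put $p=p_{j+1}$ and $\Delta=G_j^1(t)-G(p)$. Then

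$$B^1=B(y,p)+B(p,z)-\Delta^t(y-p),\qquad B(p,z)\ge u_j^2(t-t_j)^2/4 .$$

By (9), the vector $\Delta\in H_{j+1}$ is orthogonal to $S_{j+1}$. If $i=j+1$, the last term vanishes, and $B^1\gtrsim d(y,p)^2+d(p,z)^2$.

If $i\ge j+2$, apply (11) with index $j+1$, and (16) with index $j+1$ and $t=0$. They give

$$|\Delta^t(y-p)|\le\frac CR\,u_j|t-t_j|\,(u_{j+1}+u(y)),\qquad B(y,p)\ge\frac{\tau^2}{100}(u_{j+1}+u(y))^2 .$$

For large $R$, the arithmetic-geometric mean inequality yields $B^1\ge\frac12[B(y,p)+B(p,z)]\gtrsim1$. Together with (16), this proves (14). □

The extended function has minimizer $z_N(1)$. We now let the strategy choose the numbers $t_j$.

**LEMMA 3.4.** *Suppose a safeguarded strategy is at the origin with trial step $1/2$, after an arbitrary past. The numbers (7) can be chosen so that its subsequent run on $F$, until $z_N(1)$ is reached or forever if it is not reached, has the following properties:*

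(i) *all trial segments lie in $\Gamma$;*

(ii) *there are at least $N$ iterations;*

(iii) *at most $2M+6$ of them are BB iterations.*

*Proof.* The values on $S_j$ and, for $j\ge1$, the gradient at $p_j$ depend only on $t_0,\dots,t_{j-1}$. We may therefore choose the $t_j$ in response to the strategy. By Lemma 3.3, every partial choice is consistent with a function in the class.

The origin is $z_0(-\xi)$. While the iterate is $z_0(t)$ with $t<0$, report the gradient $G_0^0(t)$. The first trial displacement has length $1/2$. After a displacement $h\in(0,1/2]$ within $t<0$, the next trial displacement has length

$$h/(e^{2h}-1)\in[1/4,1/2].$$

On these trial segments $\psi_k$ is at most twice the displacement. By (5), each actual displacement is therefore at least $\sigma^2/2\ge2\tau$.

Let $z_0(t_0)$ be the first iterate with nonnegative parameter. Then $t_0\le1/2$. The cutoff $\chi_0$ vanishes at all preceding iterates, so the reported gradients were correct. This part of the run has at least $M+1$ iterations, of which at most $4\xi=2M+2$ are BB iterations. Each iteration reduces $u$ by a factor of at most $4$.

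At $p_j$, $j\ge1$, a step $\lambda$ leads to $z_j(\lambda a_j)$. The quotient (3) at $p_j$ equals $a_{j-1}$ times the mean of $\Phi''$ over the preceding step. By (b), (c), and the definition of $a_j$, the parameter $T_j$ of the trial point satisfies

$$1/6\le T_1\le2R,\qquad1\le T_j\le2R\quad(j\ge2).$$

For $T_1$ we used $\Phi''\le2e$ on $[-1/2,1/2]$.

Since $U\ge1/4$, the maximum in (4) at $p_j$ is at most $16^Mu_j^2/2$. For $1\le j<N$, let $t_j$ be the parameter chosen by the strategy. By (4) and (a), $t_j<3/4$. By (5) and (c), $t_j\ge\min(\sigma/6,\sigma^2/2)\ge2\tau$. Thus (7) holds. For $2\le j<N$ we have $t_j<T_j$, so these are not BB iterations.

At $p_N$, condition (4) and $F\ge0$ force the chosen parameter $t'$ to be at most $T$. On $z_N([0,T])$ the gradient is parallel to $S_N$, and $F$ is quadratic on each side of its minimizer $t=1$.

If $t'<1$, every later trial point is $z_N(1)$. If $t'>1$, the next quotient (3) is at least the curvature on $[1,t']$. The next trial point then has parameter in $[1,t')$, and every later trial point is $z_N(1)$. Hence at most three BB iterations take place on $S_N$. The total is at most $(2M+2)+1+3$. □

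*Proof of Theorem 3.1.* There is an absolute constant $c_1\ge3$ such that $4\Lambda^2\le Q^{c_1N}$. Take

$$c=2c_1,\qquad N=\left\lfloor\frac{\log\kappa}{c_1\log Q}\right\rfloor,\qquad n=N+2 .$$

Then $N\ge2$, $n\le\log\kappa$, and $\kappa\ge4\Lambda^2$. After rescaling the objective and the strategy, it suffices to construct $f\in\mathcal F_{1/(2\Lambda),2\Lambda}$.

The run alternates two kinds of stages. A *quadratic stage* uses the model $F(x)=\|x-e_0\|^2$, starting from the origin. After its first step, every trial step is $1/2$ and leads to the minimizer. So it has at most two BB iterations, and if it ends, it ends with trial step $1/2$. A *main stage* is the run of Lemma 3.4. We begin with a quadratic stage on $R^n$.

Suppose that a stage has just ended at the minimizer $\bar x$ of the current function $f\in\mathcal F_{1/(2\Lambda),2\Lambda}$, and that the gradient at $\bar x$ has not yet been reported. We maintain three properties.

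1. Near $\bar x$, the Hessian of $f$ has its eigenvalues in $[1/\Lambda,\Lambda]$ almost everywhere.
2. For some unit vector $e$ and small $|t|$, $f(\bar x+te)=f(\bar x)+\varphi(t)$, where $\varphi$ is a multiple of $t^2$ on each half-line.
3. Every trial segment so far either lies on the line through $\bar x$ with direction $e$, or misses $\bar x$.

These hold after the first stage. Identify $e^\perp$ with $R^{N+1}$, and let $F$ be the model for the next stage. For a small $h>0$ define

$$\tilde f(\bar x+te+x')=f(\bar x)+\varphi(t)+h^2\,[F(x'/h)-F(0)],\qquad x'\perp e .$$

Fix a smooth function $\zeta_0$ with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. We use the usual logarithmic cutoff:

$$\zeta(x)=\zeta_0\bigl(\varepsilon\log(\|x-\bar x\|/r)\bigr),\qquad f^+=f+\zeta\,(\tilde f-f).$$

Choose $r$ so small that properties 1 and 2 hold on the support of $\zeta$. Require also that this support contain no earlier iterate and meet no trial segment off the line in property 3.

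Let $h\le r/2$ and $\varrho=\|x-\bar x\|$. Where $\zeta$ is not locally constant we have $\varrho\ge r$, and hence

$$|\tilde f-f|=O(\Lambda\varrho^2),\quad\|\nabla(\tilde f-f)\|=O(\Lambda\varrho),\quad\|\nabla\zeta\|=O(\varepsilon/\varrho),\quad\|\nabla^2\zeta\|=O(\varepsilon/\varrho^2).$$

It follows that, almost everywhere,

$$\nabla^2f^+=(1-\zeta)\nabla^2f+\zeta\nabla^2\tilde f+O(\varepsilon\Lambda),$$

with no error term outside the support of $\zeta$. For a sufficiently small $\varepsilon$, depending only on $\Lambda$, we get $f^+\in\mathcal F_{1/(2\Lambda),2\Lambda}$.

On the line in property 3, $f^+=f$. So everything that the strategy has seen is unchanged, and so is its next trial step. Choose $h$ so small that all trial segments of the new stage lie in $\varrho<r$. This can be done in advance, because the size of $\Gamma$ is bounded independently of the $t_j$.

In that ball $f^+=\tilde f$. The iterates stay in $\bar x+e^\perp$ and follow a scaled run on $F$ with the same steplengths. If the stage ends, properties 1 and 2 hold at the new minimizer, with $e$ the direction of the last step. Property 3 also holds, because the new minimum value is below all values on the older trial segments and on the new ones off the last line.

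If some stage never ends, take the current function. Otherwise the modifications take place in nested balls whose radii can be taken to tend to zero. The functions and their gradients then converge locally uniformly. The limit belongs to $\mathcal F_{1/(2\Lambda),2\Lambda}$ and has all the reported data. In both cases the run is infinite.

Each pair consisting of a quadratic stage and the following main stage has at least $N$ iterations and at most $2M+8$ BB iterations. Therefore $A_K\le(2M+8)(1+K/N)$. Since $N\ge\log\kappa/(c\log Q)$, the theorem follows. □

## 4. Concluding remarks.

Fix $M$, $\gamma<1/16$, and $\sigma\le1/2$. By Theorems 2.2 and 3.1, the best long-run acceptance frequency that a safeguarded strategy can guarantee on $\mathcal F_{\mu,L}$ is $\Theta(1/\log\kappa)$ as $\kappa\to\infty$. In this sense the design goal of [11] can be met up to a logarithmic factor and no further. The improvement over the original algorithm comes from the choice of the replacement step, and the test (4) is unchanged.

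Our examples have Lipschitz gradients but need not be twice differentiable at the minimizer, so they do not conflict with the local results in [2], [4], and [13]. We have not optimized the constant $c$, and Theorem 3.1 is informative only for very large $\kappa$. We have not tested the modified algorithm numerically, and we do not claim that it is faster in practice.

The dependence on the memory is not settled. For fixed $\gamma$ and $\sigma$, Theorem 3.1 shows that a frequency bounded away from zero requires $M$ to grow at least like $\sqrt{\log\kappa}$. We do not know what growth, if any, is sufficient. The theorem also does not cover rules that violate (5) or lengthen the step. Nor does it cover strategies that replace (4) by an averaged test [14] or that return to earlier iterates [8].
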